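# A Short Proof and a Correction of the Price Distortion Bounds for Stochastic Electricity Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short no-arbitrage proof that the stochastic clearing formulation of Zavala, Kim, Anitescu, and Birge (2015) keeps day-ahead prices within a bounded distance of expected real-time prices. The result holds at every node of a connected DC network with positive susceptances and at least one market player. The proof shifts the day-ahead schedule, leaves the real-time dispatch alone, and applies the triangle inequality. It recovers the original bounds in terms of incremental bid prices exactly. The original network theorem also asserts a bound involving only susceptances and flow and angle penalties, which we refute with a two-node example. Our replacement is the best nodal bound that holds for all optimal prices and depends only on the network, the players' locations and incremental bids, and the penalties.

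*Key words:* stochastic market clearing, price distortion, arbitrage, DC network

## 1. Introduction

Electricity is traded a day ahead, when capacities are uncertain, and again in real time, when they are known. A predictable gap between the two prices favors some players over others, so system operators would like the day-ahead price at each node to be close to the expected real-time price. Stochastic clearing chooses the day-ahead schedule and its real-time corrections in one optimization problem. This paper explains why doing so bounds the gap, and determines how large the gap can be.

### 1.1. Previous Work

Kaye et al. (1990) make the case for setting forward prices equal to expected spot prices. Pritchard et al. (2010) formulate a two-stage clearing problem in which players also bid for their real-time corrections.

Zavala et al. (2015), cited below as ZKAB, remove the day-ahead bounds from that model and penalize deviations in flows and phase angles. They bound the price gap for a single node in their Theorem 2 and state their main result, for networks, as Theorem 6. Their argument computes subdifferentials of expected positive parts and then bounds separate stationarity inclusions for suppliers, consumers, and angles. Our statements about this work refer to the October 2015 arXiv version. We have not checked the text of the 2017 journal version.

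Morales and Pineda (2015, Proposition 3) obtain exact price consistency in a stylized system without transmission limits, by differentiating the Lagrange function in an unconstrained day-ahead variable. Zakeri et al. (2019) drop the day-ahead network constraints and settle at real-time prices only. For that model, Cory-Wright and Zakeri (2018) note that the nonanticipativity multipliers are bounded by the deviation costs. Ariyarathne and Gangammanavar (2023) study price distortion under other formulations of nonanticipativity. We know of no other proof of the network theorem, and of no earlier correction.

Our ingredients are familiar. The perturbation is the trade made by a virtual bidder (see Hogan 2016), routed by the usual DC shift factors. Lemma 1 is an elementary instance of the principle that a convex function's growth at infinity limits its slopes (Rockafellar 1970, Section 13). That the day-ahead variables see prices only through the gap is already visible in ZKAB.

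### 1.2. Contributions of This Work

We derive the distortion bounds from one inequality, with no subdifferentials, no probability calculations, and no separate cases for suppliers, consumers, and angles. Ask any player to inject one more unit in the day-ahead schedule, send that unit to node $n$, and keep the real-time dispatch fixed. In expectation this trade earns the price gap at $n$. It costs at most the player's incremental bid plus the network penalties. At optimal prices it cannot be profitable.

Theorem 6 of ZKAB cannot be proved exactly as printed, because one of its two assertions is false. We prove the true assertion unchanged. We also prove the conclusion announced in their abstract, boundedness at every node, for connected networks with positive susceptances and at least one player. Lemma 1 and Theorem 2 contain this whole proof. A separate converse, Theorem 3, shows that no strength is lost: any nodal bound in the same parameters that is valid for all optimal prices follows from ours.

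Sections 2 and 3 set up the model, and Section 4 records the original claim. The proofs are in Section 5 and the counterexample is in Section 6. Section 7 concludes.

## 2. Market Setting

The network has nodes $\mathcal N$ and lines $\mathcal L$. Line $\ell$ runs from $snd(\ell)$ to $rec(\ell)$ and has susceptance $B_\ell>0$. The set $\mathcal K$ of players consists of the suppliers and consumers, and player $k$ is located at node $n(k)$. Scenarios $\omega$ form a finite set $\Omega$ and have positive probabilities. We write $e_n$ and $e_k$ for unit vectors.

We assume that the network is connected and that $\mathcal K\neq\emptyset$. A disconnected network is cleared component by component. On a component without players, any constant can be added to the day-ahead prices, so no bound is possible there.

A *schedule* is a pair $x=(q,\theta)\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal N}$ of injections and phase angles. A supplier producing $g_i$ has $q_i=g_i$, and a consumer taking $d_j$ has $q_j=-d_j$. The flows and nodal imbalances are the linear functions

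$$
f_\ell(\theta)=B_\ell(\theta_{rec(\ell)}-\theta_{snd(\ell)}),\qquad
b_n(q,\theta)=\sum_{k:\,n(k)=n}q_k+\sum_{\ell:\,rec(\ell)=n}f_\ell(\theta)-\sum_{\ell:\,snd(\ell)=n}f_\ell(\theta).
$$

A *unit transfer* from node $m$ to node $n$ is an angle vector $u$ with $b(0,u)=e_n-e_m$. One always exists. Indeed, $u\mapsto b(0,u)$ is the weighted Laplacian of a connected graph. It is symmetric and its kernel consists of the constant vectors, so its range consists of all vectors with zero sum.

The day-ahead schedule is $x$, and the real-time schedule is $X(\omega)=(Q(\omega),\Theta(\omega))$. The real-time limits on generation, demand, flows, and angles confine $X(\omega)$ to a polytope $\mathcal X(\omega)$.

Player $k$ bids $\alpha_k$ in the day-ahead market. In real time it offers to raise its injection at price $\alpha_k+a_k^+$ and to lower it at price $\alpha_k-a_k^-$. The numbers $a_k^\pm>0$ are its *incremental bid prices*. Deviations in flows and angles carry penalties $a_\ell^\pm>0$ and $a_n^\pm>0$. In ZKAB these parameters are written $\Delta\alpha_i^{g,\pm}$, $\Delta\alpha_j^{d,\pm}$, $\Delta\alpha_\ell^{f,\pm}$, and $\Delta\alpha_n^{\theta,\pm}$.

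## 3. Clearing Formulation

For each player, line, or node $r$, let $\rho_r(t)=\max\{a_r^-t,\,-a_r^+t\}$. With $t_\pm=\max\{\pm t,0\}$, the cost of player $k$ is

$$
\alpha_kq_k+(\alpha_k+a_k^+)(Q_k-q_k)_+-(\alpha_k-a_k^-)(Q_k-q_k)_-=\alpha_kQ_k+\rho_k(q_k-Q_k).
$$

Define the network penalty and the total deviation cost by

$$
\tau(\theta)=\sum_{\ell\in\mathcal L}\rho_\ell(f_\ell(\theta))+\sum_{n\in\mathcal N}\rho_n(\theta_n),
\qquad
c(q,\theta)=\sum_{k\in\mathcal K}\rho_k(q_k)+\tau(\theta).
$$

As a sum of maxima of linear functions, $c$ is positively homogeneous and satisfies the triangle inequality

$$
c(y+v)\le c(y)+c(v).\tag{1}
$$

In this notation, the clearing problem of ZKAB is

$$
\begin{aligned}
\min_{x,\,X(\cdot)}\quad&\mathbb E\big[\alpha^\top Q(\omega)+c(x-X(\omega))\big]\\
\text{s.t.}\quad&b(x)=0,\\
&b(X(\omega)-x)=0,\quad X(\omega)\in\mathcal X(\omega),\qquad\omega\in\Omega.
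\end{aligned}\tag{2}
$$

As in their formulation, there are no bounds on $x$. The partial Lagrange function is

$$
\Lambda(x,X)=\mathbb E\big[\alpha^\top Q+c(x-X)\big]-\pi^\top b(x)-\mathbb E\big[\Pi^\top b(X-x)\big].
$$

Day-ahead prices $\pi$ and real-time prices $\Pi(\omega)$ are *optimal* if they are Lagrange multipliers of (2). This means that a solution of (2) minimizes $\Lambda$ over all $x$ and all $X(\omega)\in\mathcal X(\omega)$. Whenever (2) is feasible, a solution and optimal prices exist by linear programming duality.

## 4. Pricing Consistency

**Definition 1 (Price Distortion).** The *price distortion* at node $n$ is $\mathcal M_n=\pi_n-\mathbb E[\Pi_n(\omega)]$.

Since $b$ is linear, we have

$$
\Lambda(x,X)=\mathbb E[c(x-X)]-\mathcal M^\top b(x)+(\text{terms independent of }x).\tag{3}
$$

Theorem 6 of ZKAB is the conjunction of two assertions about optimal prices. The first is the *bid bound*

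$$
-a_k^+\le\mathcal M_{n(k)}\le a_k^-,\qquad k\in\mathcal K.\tag{A}
$$

The second is that, at every node $n$,

$$
-\frac{\sum_{\ell\in\mathcal L_n}\big(a_\ell^++(1-B_{\ell n})a_\ell^-\big)+a_n^+}{\sum_{\ell\in\mathcal L_n}B_\ell}
\le\mathcal M_n\le
\frac{\sum_{\ell\in\mathcal L_n}B_{\ell n}a_\ell^-+a_n^-}{\sum_{\ell\in\mathcal L_n}B_\ell}.\tag{B}
$$

Here $\mathcal L_n$ is the set of lines at $n$, and $B_{\ell n}$ equals $B_\ell$ if $n=rec(\ell)$ and $-B_\ell$ if $n=snd(\ell)$. We prove (A), and we refute and replace (B).

## 5. Properties of Stochastic Clearing

The following inequality says that no purely day-ahead trade earns more than its deviation cost.

**Lemma 1.** *At any optimal prices of (2), $\mathcal M^\top b(v)\le c(v)$ for every schedule $v$.*

*Proof.* Let $(x,X)$ minimize $\Lambda$. Because $x$ is unconstrained in this minimization, (3) and (1) give

$$
0\le\Lambda(x+v,X)-\Lambda(x,X)=\mathbb E\big[c(x-X+v)-c(x-X)\big]-\mathcal M^\top b(v)\le c(v)-\mathcal M^\top b(v).\qquad\square
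$$

### 5.1. No Network Constraints

With a single node there are no flows or angles, $b(q)=\sum_kq_k$, and Lemma 1 applies unchanged. Put $\Delta\alpha^\pm=\min_{k\in\mathcal K}a_k^\pm$. The next statement is Theorem 2 of ZKAB.

**Theorem 1.** *At any optimal prices of the single-node problem, $-\Delta\alpha^+\le\mathcal M\le\Delta\alpha^-$.*

*Proof.* Take $v=\pm e_k$ in Lemma 1, for each player $k$. $\square$

### 5.2. Network Constraints

On a network, the extra unit must also be delivered. The least deviation costs of a unit surplus and a unit deficit at node $n$ are

$$
\delta_n^-=\inf\{c(v):b(v)=e_n\},\qquad\delta_n^+=\inf\{c(v):b(v)=-e_n\}.
$$

These numbers do not depend on the scenarios, the capacities, or the day-ahead bids.

**Theorem 2.** *Consider problem (2) on a connected network with positive susceptances and at least one player. Let $n$ be any node, $k$ any player, and $u$ any unit transfer from $n(k)$ to $n$. At any optimal prices,*

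$$
-a_k^+-\tau(-u)\;\le\;-\delta_n^+\;\le\;\mathcal M_n\;\le\;\delta_n^-\;\le\;a_k^-+\tau(u).\tag{4}
$$

*In particular, the distortion is bounded at every node, and the bid bound (A) holds.*

*Proof.* The inner inequalities are Lemma 1 for schedules with $b(v)=\pm e_n$. The schedule $v=(e_k,u)$ has $b(v)=e_{n(k)}+(e_n-e_{n(k)})=e_n$. Since $c(v)=a_k^-+\tau(u)$ and $c(-v)=a_k^++\tau(-u)$, the outer inequalities follow. For (A), take $n=n(k)$ and $u=0$. $\square$

This completes the proof of the main result. A cruder bound avoids computing the transfer.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that all flow and angle penalties are at most $\varepsilon$, and let $\kappa=|\mathcal L|+|\mathcal N|\sum_\ell B_\ell^{-1}$. Then*

$$
-\Delta\alpha^+-\kappa\varepsilon\le\mathcal M_n\le\Delta\alpha^-+\kappa\varepsilon,\qquad n\in\mathcal N.
$$

*Proof.* Let $u$ be a unit transfer to $n$, shifted by a constant so that $u_n=0$. Given a line $\ell$ with nonzero flow, let $S$ be the set of nodes whose angle is at least the larger angle at the ends of $\ell$. Flow runs toward larger angles, so every line with exactly one end in $S$, including $\ell$, carries flow into $S$. These flows total $\sum_{m\in S}b_m(0,u)\le1$. Hence $|f_\ell(u)|\le1$ on every line. Summing angle differences along a path from $n$ gives $|u_m|\le\sum_\ell B_\ell^{-1}$ at every node. Thus $\tau(\pm u)\le\kappa\varepsilon$, and we choose the best player on each side of (4). $\square$

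The single-node bound therefore holds throughout the network, up to an error proportional to the penalties. If the penalties are small, one player with small incremental bids, located anywhere, makes every distortion small.

**Remark 1.** The quantile property of ZKAB can also be read from (3), by the standard newsvendor argument that they use. The injection $q_k$ minimizes $t\mapsto\mathbb E[\rho_k(t-Q_k)]-\mathcal M_{n(k)}t$. The signs of the left and right derivatives give

$$
\mathbb P(Q_k<q_k)\le\frac{a_k^++\mathcal M_{n(k)}}{a_k^++a_k^-}\le\mathbb P(Q_k\le q_k).
$$

At zero distortion, $q_k$ is thus a quantile of $Q_k$ of level $a_k^+/(a_k^++a_k^-)$.

### 5.3. Sharpness of the Bounds

We now show that the triangle inequality gives nothing away. None of the preceding results depends on this subsection.

**Theorem 3.** *Under the assumptions of Theorem 2, consider any feasible instance of (2) with one scenario. The distortion vectors of its optimal prices form exactly the set*

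$$
\mathcal P=\{\mu\in\mathbb R^{\mathcal N}:\mu^\top b(v)\le c(v)\text{ for all }v\}.
$$

*For every node $n$, each of the values $\mathcal M_n=\delta_n^-$ and $\mathcal M_n=-\delta_n^+$ is attained.*

*Proof.* Lemma 1 places every distortion vector in $\mathcal P$. Conversely, let $X^*$ solve the linear program $\min\{\alpha^\top Q:b(X)=0,\ X\in\mathcal X\}$, and let $\pi$ be a multiplier of its balance constraint. Given $\mu\in\mathcal P$, set $\Pi=\pi-\mu$. Then

$$
\Lambda(x,X)=\big[\alpha^\top Q-\pi^\top b(X)\big]+\big[c(x-X)-\mu^\top b(x-X)\big].
$$

The first bracket is minimized over $\mathcal X$ at $X^*$. The second is nonnegative and vanishes at $x=X$. So the feasible point $(X^*,X^*)$ minimizes $\Lambda$. It therefore solves (2), and $(\pi,\Pi)$ are optimal prices with distortion $\mu$.

The problem defining $\delta_n^-$ is equivalent to a feasible linear program bounded below by zero. By duality, there is a vector $\mu$ such that

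$$
c(v)-\mu^\top(b(v)-e_n)\ge\delta_n^-\quad\text{for all }v.
$$

Replacing $v$ by $tv$, dividing by $t$, and letting $t\to\infty$ shows that $\mu\in\mathcal P$. Taking $v=0$ gives $\mu_n\ge\delta_n^-$, and (4) forces equality. The same argument with $-e_n$ gives a point of $\mathcal P$ with $\mu_n=-\delta_n^+$. $\square$

Fix the network, the players' locations, and the parameters $a^\pm$. Any interval that contains $\mathcal M_n$ for all capacities and all optimal prices must contain $[-\delta_n^+,\delta_n^-]$. In particular, for any parameter values at which (B) is valid in this sense, it follows from Theorem 2.

## 6. Case Studies

### 6.1. A Two-Node Counterexample

One line with susceptance 1 and capacity 1 runs from node 2 to node 1. Real-time angles lie in $[-1,1]$, and all flow and angle penalties equal $\varepsilon\in(0,1/2)$. There are three equally likely scenarios. Node 2 has no players, and node 1 has the following four.

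- Three suppliers each bid 10, with both incremental bids equal to 6. Supplier $i$ has capacity 1 in scenario $i$ and capacity 0 otherwise.
- One consumer bids 1000, with both incremental bids equal to 1. Its capacity is 1 in every scenario.

This system satisfies the hypotheses of Theorem 6 of ZKAB. Assertion (B) would give $\mathcal M_1\le2\varepsilon$ and $\mathcal M_2\le0$.

**Proposition 1.** *All optimal prices of this system satisfy $\mathcal M_1=1$ and $\mathcal M_2\ge1-2\varepsilon$. Hence (B) fails at both nodes.*

*Proof.* Balance at node 2 forces every flow to be zero. The day-ahead demand is therefore $d=g_1+g_2+g_3$, and the demand in scenario $i$ equals the output $t_i\in[0,1]$ of supplier $i$. Apart from nonnegative angle penalties, the objective is

$$
\sum_{i=1}^3\Big(-330\,t_i+2|t_i-g_i|+4|g_i|+\tfrac13|t_i-d|\Big)
\;\ge\;\sum_{i=1}^3\Big(-\tfrac{983}{3}\,t_i+|g_i|\Big)\;\ge\;-983.
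$$

Here we used $|t_i-g_i|\ge t_i-|g_i|$ and $|t_i-d|\ge t_i-|g_1|-|g_2|-|g_3|$. The value $-983$ is attained with all $t_i=1$, all $g_i=0$, and zero angles. So every solution has $t_1=t_2=t_3=1$ and $d=0$.

By (3), the point $d=0$ must minimize $|1-d|+\mathcal M_1d$. This function has derivative $\mathcal M_1-1$ at zero, so $\mathcal M_1=1$. Finally, the schedule $v=(0,-e_2)$ has $b(v)=e_1-e_2$ and $c(v)=2\varepsilon$. Lemma 1 gives $\mathcal M_1-\mathcal M_2\le2\varepsilon$. $\square$

The failure does not depend on which multipliers are selected. Since $\mathcal M_1=1$ for every such $\varepsilon$, no bound that vanishes with the network penalties alone can hold. Also, the day-ahead demand is 0 while the real-time demand is always 1. Day-ahead quantities thus need not lie between their real-time extremes, contrary to Theorems 3 and 7 of ZKAB.

The derivation of (B) breaks at the stationarity condition for $\theta_n$. That angle also enters the balances at neighboring nodes. Its coefficient in $\mathcal M^\top b(x)$ is therefore $\sum_{\ell\in\mathcal L_n}B_\ell(\mathcal M_n-\mathcal M_{m(\ell)})$, where $m(\ell)$ is the other end of $\ell$, and the printed condition omits the terms $\mathcal M_{m(\ell)}$. The estimate that follows it also drops a factor $B_{\ell n}$ from the slope of the flow penalty.

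### 6.2. System I of Zavala et al.

The computations reported in ZKAB agree with the corrected bound. Their System I is a three-node path with the consumer in the middle, susceptances 50, and network penalties 0.001. With these data, (B) would give $|\mathcal M_n|\le0.00106$ at every node.

A unit transfer from the middle to an end changes one flow by 1 and one angle by $1/50$. Theorem 2 therefore gives $|\mathcal M_n|\le a+0.00102$, where $a$ is the consumer's incremental bid. The table compares both bounds with the values reported in their Section 6.1.2.

| $a$ | Reported maximum distortion | Bound from (B) | Bound from Theorem 2 |
|---|---|---|---|
| 0.001 | 0.001 | 0.00106 | 0.00202 |
| 0.01 | 0.010 | 0.00106 | 0.01102 |
| 0.1 | 0.069 | 0.00106 | 0.10102 |
| 1 | 0.334 | 0.00106 | 1.00102 |

## 7. Conclusions and Future Work

In formulation (2), the price distortion at a node is limited by the cheapest way to deliver or withdraw one purely day-ahead unit there. The triangle inequality proves this, and duality shows that the limit can be attained. The argument recovers the bid bounds of ZKAB and corrects their network bound.

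Lemma 1 uses only that the day-ahead schedule is free, that the balances are linear, and that the deviation cost is subadditive. Day-ahead capacity limits and unit commitment decisions remove the first property. It would be useful to determine which distortion bounds survive in those models.
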